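# Rank-1 Natural Policy Gradients for Tabular Softmax Policies: A Sharp Damping Threshold and a Converse to Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank-1 natural policy gradient of Huo et al. (2026) preconditions a sampled gradient by the damped empirical Fisher matrix of the same sample. We determine exactly which damping values $\lambda>0$ make its mean dynamics globally convergent. The setting is tabular softmax policies with exact advantages, on finite discounted MDPs in which every policy visits every state.

The threshold is a universal constant $\lambda^\star\in(1/61,1/60)$. If $\lambda\ge\lambda^\star$, the mean dynamics reaches the optimal values from every initial policy, and the sampled algorithm with a small constant step size does so almost surely. If $\lambda<\lambda^\star$, there is an MDP on which the mean dynamics has a periodic orbit of suboptimal policies.

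The negative half follows from a converse to the policy improvement theorem. It covers a class of smooth, occupancy-weighted update rules that are linear in the action values. If such a rule decreases the reward at a single policy of a single bandit, then it has a periodic orbit on some MDP. We do not claim that the orbit is attracting.

## 1 Introduction

Natural policy gradients (NPG; Kakade, 2001) require solving a linear system in the Fisher matrix. Huo et al. (2026) replace that matrix by $\lambda I+\ell\ell^\top$, where $\ell$ is the score of one sampled action, and invert it with the Sherman–Morrison formula. The gradient $A\ell$ comes from the same sample, so the update is $A\ell/(\lambda+|\ell|^2)$. This is a policy gradient with action-dependent weights, and its mean need not be an ascent direction.

Their convergence theorem assumes a uniformly positive definite Fisher matrix. Tabular softmax policies never satisfy this assumption, because adding a constant to the logits of a state leaves the policy unchanged. Yet this is the basic class on which both policy gradient and NPG are known to converge globally (Agarwal et al., 2021). Does the rank-1 method converge there too, and how much damping does it need?

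The usual proofs start from policy improvement: each update raises the value of every state. When this property fails, the proof breaks, but the algorithm might still converge after a temporary loss. We show that for a broad class of rules, any failure of improvement rules out a global guarantee.

Our contributions are as follows. All concern tabular softmax policies, exact advantages and the coverage condition in Assumption 1.

1. We prove a converse to policy improvement for the linear rules defined in Section 3. A single descent direction forces a periodic orbit of the mean dynamics on some MDP (Theorem 2).
2. We prove that reweighted policy gradients satisfying a strict improvement condition converge almost surely with a small constant step size. Ties between actions are allowed, and no lower bound on the Fisher matrix is used (Theorem 1).
3. We compute the exact damping threshold that separates these two cases for the rank-1 update, uniformly over the number of actions (Theorem 3).

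## 2 Related Work

**Empirical Fisher methods.** Kunstner et al. (2019) document how the empirical Fisher can mislead. Sun (2026) develops a related method for computing natural policy gradients, and determinantal averaging has been proposed to correct their finite-sample bias (arXiv:2612.39511). Schwab (2026) studies ascent conditions for another reweighting, length normalization. Our question is what happens to global convergence once ascent fails.

**Softmax policy gradients.** Agarwal et al. (2021) prove asymptotic optimality with exact gradients. We use their observation that the sum of the logits is conserved. The first step of our Theorem 1 adapts the bandit argument of Mei et al. (2023), which bounds the sampling noise in terms of the gradient. Convergence can take exponential time (Li et al., 2023), and we make no claims about rates.

**Updates that are not monotone.** Cycles are known for particular asynchronous policy iteration schemes (Williams and Baird, 1993) and for some strategy improvement methods in stochastic games (Condon, 1993). Laroche and Tachet des Combes (2022) introduce a non-monotone cross-entropy update and conjecture that it still converges. That update is nonlinear in the action values, so our theorem does not cover it. We know of no earlier result that derives a cycle from the mere existence of a descent direction.

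## 3 Preliminaries

**Markov decision process.** The MDP has finitely many states, $K\ge2$ actions in each, bounded rewards, a discount $\gamma<1$ and an initial distribution $\rho$. We write $V^\pi,Q^\pi,A^\pi$ for the value, action-value and advantage functions, and $J=\rho\cdot V^\pi$. The discounted occupancy is $d^\pi_\rho(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s)$.

**Assumption 1 (coverage).** $\inf_\pi d_\rho^\pi(s)>0$ for every state $s$.

This holds, for example, when $\rho$ has full support.

**Reweighted updates.** The policy is $\pi_s=\operatorname{softmax}(\theta_s)$, with $\theta_s\in\mathbb R^K$. The score of action $a$ is $\ell_a=e_a-\pi_s$, and the Fisher matrix of one state is $F(\pi)=\operatorname{diag}(\pi)-\pi\pi^\top$.

A *weighting* is a family of positive $C^1$ functions $w_a$ on the closed simplex, equivariant under permutations of the actions. The sampled algorithm draws $s\sim d_\rho^\pi$ and $a\sim\pi_s$, and sets

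$$\theta_s\leftarrow\theta_s+\eta\,w_a(\pi_s)\,A^\pi(s,a)\,\ell_a. \tag{1}$$

Since $(\lambda I+\ell\ell^\top)^{-1}\ell=\ell/(\lambda+|\ell|^2)$, the one-sample update of Huo et al. (2026, Section 4.1) is the case

$$w_a(\pi)=\frac1{\lambda+|e_a-\pi|^2}. \tag{2}$$

**Linear rules and mean dynamics.** A *linear rule* is a bounded, $C^1$, permutation-equivariant map $M$ from the open simplex to $K\times K$ matrices. We require $M\mathbf 1=0$ and $v^\top Mv>0$ for every nonconstant $v$. Its dynamics is

$$\dot\theta_s=d_\rho^\pi(s)\,M(\pi_s)\,Q^\pi(s,\cdot). \tag{3}$$

The mean dynamics of (1) has this form, with $M=\sum_a\pi_aw_a\ell_a\ell_a^\top$. Policy gradient has $M=F$.

**Descent directions.** In a bandit with reward vector $v$, the mean reward changes at rate $v^\top F(\pi)M(\pi)v$. We say that $M$ *has a descent direction* if this is negative for some $v$ and some interior $\pi$.

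For a weighting, put $x_a=\pi_a(v_a-\pi\cdot v)$, so that $\sum_ax_a=0$. The rate is then

$$q_\pi(x)=\sum_aw_ax_a^2-(\pi\cdot x)(w\cdot x). \tag{4}$$

## 4 Convergence of the Rank-1 Update

### 4.1 Convergence Analysis

We state the results here and give the proofs in the appendix.

**Theorem 1 (strict improvement suffices).** *Let $w$ be a weighting with $q_\pi(x)>0$ for every $\pi$ in the closed simplex and every nonzero $x\perp\mathbf 1$. On every MDP satisfying Assumption 1, and from every initial $\theta$:*

*(a) the mean dynamics (3) satisfies $V^{\pi_t}\to V^\star$;*

*(b) the sampled algorithm (1) with constant step size $\eta\le\eta_0$ satisfies $V^{\pi_k}\to V^\star$ almost surely.*

*Here $\eta_0>0$ depends only on $w$, $K$, $\gamma$ and the reward bound.*

**Theorem 2 (improvement is necessary).** *Let $M$ be a linear rule that has a descent direction. Then there is a finite MDP with $K$ actions, satisfying Assumption 1, on which (3) has a nonconstant periodic solution. Along this solution, $J^\star-J$ is bounded away from zero.*

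For the rank-1 update these two cases are exhaustive. Define

$$f(m,\lambda)=(\lambda+m)(2+\lambda-m)\big((\lambda-m)^2+2\lambda\big)-m^2(1-2m).$$

**Theorem 3 (sharp damping threshold).** *Let $\lambda^\star$ be the least $\lambda\ge0$ such that $f(m,\lambda)\ge0$ for all $m\in[0,\frac12]$. Then $1/61<\lambda^\star<1/60$, and the weighting (2) satisfies:*

*(a) if $\lambda\ge\lambda^\star$, the conclusions of Theorem 1 hold for every $K$;*

*(b) if $0<\lambda<\lambda^\star$, the conclusion of Theorem 2 holds for all sufficiently large $K$.*

**Remark.** In case (b), start the sampled algorithm on the orbit. Its increments are $O(\eta)$ and its drift is Lipschitz. Doob's and Grönwall's inequalities therefore give $\max_{k\le T/\eta}|\theta_k-\theta(\eta k)|\to0$ in probability as $\eta\to0$, for every $T$. So below $\lambda^\star$ there is no guarantee of the form
$$\mathbb E[J^\star-J_k]\le g(\eta k)+h(\eta),\qquad g(\infty)=0,\quad h(0^+)=0,$$
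even if $g$ and $h$ may depend on the MDP and the initial policy.

The proof of Theorem 2 has two parts. First, many copies of a state sitting at the descent direction, combined with ordinary improving states, act as one binary decision whose response curve can be chosen at will. Second, such decisions are wired into a closed loop. Square-wave clocks drive small signal generators, trees amplify the signals, and the amplified signals reset the clocks. A fixed-point theorem closes the loop exactly.

### 4.2 A Toy Problem

With two actions, $x=(t,-t)$ and $q_\pi(x)=2t^2(w_1\pi_2+w_2\pi_1)>0$. Hence the two-action example of Huo et al. cannot exhibit descent at any damping.

Now take $\lambda=0.01$ and $K=17$, with
$$\pi=(0.9,\,0.1,\,0,\dots,0),\qquad x=(4,\,11,\,-1,\dots,-1).$$
The weights are $1/0.03$, $1/1.63$ and fifteen copies of $1/1.83$, and (4) gives $q_\pi(x)\approx-4.1$. By continuity, the sign persists at nearby interior policies, where the bandit with rewards $v_a=x_a/\pi_a$ loses reward. Theorem 2 turns this one computation into an MDP with a periodic orbit.

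## 5 Conclusion

For tabular softmax policies with exact advantages and coverage, the mean rank-1 dynamics converges on all MDPs and from all initial policies exactly when $\lambda\ge\lambda^\star$. More generally, no linear rule has such a guarantee unless it always improves the policy.

The counterexamples are large, have discount close to one, and start from a specially chosen policy. We have not shown that their orbits attract. Whether the sampled algorithm at a fixed step size converges almost surely below $\lambda^\star$ therefore remains open. Our results do not cover function approximation or the batch-mean variant used in the experiments of Huo et al.

## A Appendix

### A.1 Notations

The Euclidean norm is $|\cdot|$, and $\operatorname{osc}X=\max X-\min X$. In A.4 and A.5, signals have period $2\pi$.

### A.2 Global Convergence: Proof of Theorem 1

Let $w_0>0$ be a lower bound on the weights. By compactness, $q_\pi(x)\ge c|x|_1^2$ for some $c>0$. Constants in this subsection depend only on $w$, $K$, $\gamma$ and the reward bound.

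Condition on the past and on the sampled state $s$, and drop $s$ from the notation. Put $x_j=\pi_jA_j$, and let $u=\eta w_aA_a\ell_a$ be the increment. Take $\eta$ small enough that $|u|_\infty\le1$. Averaging over the sampled action $a$ gives

$$\mathbb E u_j=\eta(w_jx_j-\pi_j\,w\cdot x),\qquad \mathbb E|u_j|\le C\eta\pi_j,$$
$$\mathbb E|u|_\infty^2\le C\eta^2|x|_1,\qquad \mathbb Eu_j^2\le C\eta^2\pi_j(|A_j|+|x|_1). \tag{5}$$

**Step 1: the values converge.** Let $\pi'$ be the updated policy. For any start state $s_0$, the performance difference identity gives

$$V^{\pi'}(s_0)-V^\pi(s_0)=\frac{d^{\pi'}_{s_0}(s)}{1-\gamma}\cdot\frac{\sum_jx_je^{u_j}}{\sum_j\pi_je^{u_j}}.$$

Since $\sum_j x_j=0$, the last fraction equals $x\cdot u+O(|x|_1|u|_\infty^2)$.

We can also write $d^\pi_{s_0}(s)=(1-\gamma)h/(1-r)$. The discounted hitting probability $h$ does not depend on $\pi_s$, and the discounted return probability $r\le\gamma$ is linear in $\pi_s$. Hence $d_{s_0}^{\pi'}(s)=d_{s_0}^\pi(s)(1+O(|u|_\infty))$.

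Using $\mathbb E[x\cdot u]=\eta q_\pi(x)$ and (5), for small $\eta$ we get

$$\mathbb E\big[V^{\pi'}(s_0)-V^\pi(s_0)\big]\ge\frac{d_{s_0}^\pi(s)}{1-\gamma}\cdot\frac{c\eta}2\,|x|_1^2 .$$

So each $V^{\pi_k}(s_0)$ is a bounded submartingale and converges almost surely. Taking $s_0=s$ and using Assumption 1 gives $\sum_k\mathbb E|x_k|_1^2<\infty$. Thus $x_k\to0$ almost surely at every state.

**Step 2: the limit is optimal.** The advantages converge to some $A_\infty$. If $A_\infty\le0$, the limiting value is at least its image under the Bellman optimality operator, so it equals $V^\star$. It remains to exclude $A_\infty(s,b)>0$ for a given pair $(s,b)$.

For $\kappa\in(0,1]$ define, at state $s$,

$$\Phi=\sum_j\log\big(1+e^{\theta_j-\theta_b}/\kappa\big),\qquad \nu_j=\frac{\kappa\pi_b}{\pi_j+\kappa\pi_b}.$$

As a function of $\theta_j-\theta_b$, the $j$-th summand has derivative $1-\nu_j$. Its second derivative is at most $e^2\nu_j$ along the step. Since $\sum_ju_j=0$,

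$$\Phi'-\Phi\le-u_b\sum_j(1-\nu_j)+Cu_b^2+C\sum_j\nu_j|u_j|.$$

We have $\nu_j\pi_j\le\kappa\pi_b$ and $\frac12\le\sum_j(1-\nu_j)\le K$. When $A_b>0$, (5) therefore gives

$$\mathbb E[\Phi'-\Phi]\le\eta\pi_b\Big(-\tfrac12w_0A_b+C\eta A_b+C|x|_1+C\kappa\Big).$$

Choose $\eta_0$ with $C\eta_0\le w_0/4$. Given a rational $\alpha>0$, choose $\kappa$ so that the right side is nonpositive whenever $A_b\ge\alpha$ and $|x|_1\le\kappa$.

Start $\Phi$ at any time $k_0$ and stop it when one of these two conditions fails. The stopped process is a nonnegative supermartingale, so it is almost surely bounded. On the event $A_\infty(s,b)>0$, it is never stopped for some $\alpha$ and $k_0$. Then $\pi_b$ stays bounded away from zero, which contradicts $x_b\to0$. This proves (b).

For (a), the same computations hold with time derivatives and without second-order terms. They give $\int|x|_1^2\,dt<\infty$. Since $x$ is Lipschitz in time, $x\to0$, and Step 2 applies. ∎

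### A.3 The Threshold: Proof of Theorem 3

Put $\sigma=|\pi|^2$, $D=\lambda+1+\sigma$ and $D_a=1/w_a=D-2\pi_a$. If $\sum_a x_a=0$, then
$$w\cdot x=\sum_a(w_a-1/D)x_a=\frac2D\sum_a\pi_aw_ax_a.$$
With $y_a=x_a/\sqrt{D_a}$, $u_a=\pi_a\sqrt{D_a}$ and $v_a=\pi_a/\sqrt{D_a}$, we obtain

$$q_\pi(x)=|y|^2-\tfrac2D(u\cdot y)(v\cdot y). \tag{6}$$

The largest eigenvalue of $uv^\top+vu^\top$ is $u\cdot v+|u||v|$. It is simple, with eigenvector $u/|u|+v/|v|$. Since $u\cdot v=\sigma$,

$$q_\pi(x)\ge\frac{1+\lambda-\sqrt{H(\pi)}}{D}\,|y|^2,\qquad H(\pi)=\Big(\sum_a\pi_a^2D_a\Big)\Big(\sum_a\frac{\pi_a^2}{D_a}\Big). \tag{7}$$

The eigenvector has nonnegative entries, so it is incompatible with $\sum_a x_a=0$. Hence (7) is strict for every nonzero $x\perp\mathbf 1$.

**Two atoms.** Let $\pi=(p,\delta,0,\dots,0)$ and $m=2p\delta\in[0,\frac12]$. Then $D_1=\lambda+2\delta^2$ and $D_2=\lambda+2p^2$, so

$$H=(1-m)^2+\frac{m^2(1-2m)}{(\lambda-m)^2+2\lambda}.$$

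Thus $H\le(1+\lambda)^2$ exactly when $f(m,\lambda)\ge0$. Note that $f$ increases with $\lambda$.

**Two atoms suffice.** Let $p=\pi_1$ be the largest probability, and put $\delta=1-p$.

Suppose first that $p\le5/8$. Then $\sigma\le17/32$, and $\max_a D_a/\min_a D_a\le(1+p^2)/(1-p)^2<10$. Kantorovich's inequality gives $H\le\sigma^2\cdot121/40<1$.

Suppose now that $p>5/8$. Mark with a star the quantities of the two-atom policy $(p,\delta)$, and put $t=\delta^2-\sum_{b>1}\pi_b^2\ge0$. Then $\sigma$, $D$ and $D_1$ are each smaller than their starred versions by $t$. Newton's identity for the third power sum gives $\sum_{b>1}\pi_b^3\ge\delta^3-\frac32\delta t$.

Write $H=H_1H_2$ for the two factors in (7). Since $H_1=D\sigma-2\sum_a\pi_a^3$,

$$H_1\le H_1^*-t(D^*+\sigma-3\delta)\le H_1^*-t\big(p^2+\tfrac12D_2^*\big)\le H_1^*\,\frac{D_1}{D_1^*}.$$

The second step uses $D^*=D_2^*+2\delta$ and $D_2^*\ge2p^2\ge2\delta$. The third uses $H_1^*/D_1^*=p^2+\delta^2D_2^*/D_1^*\le p^2+\frac12D_2^*$. Moreover,

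$$H_2\le\frac{p^2}{D_1}+\frac{\delta^2-t}{D_2^*-t}\le H_2^*\,\frac{D_1^*}{D_1}.$$

Hence $H\le H^*$. So for $\lambda\ge\lambda^\star$ we have $H\le(1+\lambda)^2$ on the whole simplex. The strict form of (7) and Theorem 1 prove (a).

**Below the threshold.** If $\lambda<\lambda^\star$, some two-atom policy has $H>(1+\lambda)^2$. The top eigenvector then gives $(x_1,x_2)$ for which the right side of (6) is negative.

Give each of the other $K-2$ actions probability zero and $x_b=-(x_1+x_2)/(K-2)$. Now $x\perp\mathbf 1$, and (6) changes by $O(1/K)$. For large $K$ we get $q_\pi(x)<0$, and this persists at nearby interior $\pi$. There $v=x/\pi$ is a descent direction, and Theorem 2 proves (b).

**Numerical bounds.** With $\mu=\lambda(2+\lambda)$,
$$f=\mu^2+2\mu(1-\lambda)m-(1+4\lambda)m^2+(4+2\lambda)m^3-m^4.$$
Direct evaluation gives $f(0.15,1/61)<-2\cdot10^{-5}$.

For $\lambda=1/60$, the tangent line of $f$ at $m=0.146$ exceeds $10^{-4}$ on $[0,\frac12]$. The difference between $f$ and this line is $(m-0.146)^2(-m^2+b_1m+b_0)$, with $b_1>3$ and $b_0>0.04$. So $f>0$ on $[0,\frac12]$. ∎

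### A.4 Helper Lemmas

A *network* has finitely many nodes. Node $i$ has an external inflow $\rho_i\ge0$ and a continuous *link* $P_i:\mathbb R\to(0,1)$, which need not be monotone. It has two options $o\in\{0,1\}$, each with a reward $r_{io}$ and a sub-probability vector $T_{io}$ over nodes.

Given the probabilities $p_i$ of option 1, the values and flows are defined by

$$Q_{io}=r_{io}+T_{io}\cdot V,\qquad V_i=p_iQ_{i1}+(1-p_i)Q_{i0},$$
$$d_j=\rho_j+\sum_id_i\big(p_iT_{i1}(j)+(1-p_i)T_{i0}(j)\big).$$

Put $\Delta_i=Q_{i1}-Q_{i0}$. Then $d_i\Delta_i$ is the derivative of $\sum_j\rho_jV_j$ with respect to $p_i$. The network dynamics is

$$\dot z_i=d_i\Delta_i,\qquad p_i=P_i(z_i). \tag{8}$$

**Lemma 1 (simulation).** *Suppose $M$ has a descent direction. Fix finitely many links $P_i$, and numbers $Z,\varepsilon>0$ and $\beta<1$. There are $C^1$ links $\tilde P_i$, within $\varepsilon$ of $P_i$ on $[-Z,Z]$, with the following property.*

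*Take any network with links $\tilde P_i$ in which every $T_{io}$ has mass at most $\beta$, and every node is reachable from a node with positive inflow. Then there is an MDP satisfying Assumption 1 on which each solution of (8) with $|z_i|\le Z$ yields a solution of (3), up to a constant rescaling of time. The logits are functions of $z$, and each $V_i$ is the value of a state.*

*Proof.* **Components.** For $\sigma\in(0,1]^K$, let $\vartheta(y)$ solve
$$\vartheta'=\frac{M(\pi)\sigma}{\pi\cdot\sigma},\qquad \pi=\operatorname{softmax}(\vartheta).$$
The solution exists for all $y$ because $M$ is bounded. The function $g(y)=\log(\pi\cdot\sigma)$ satisfies $g'=\sigma^\top FM\sigma/(\pi\cdot\sigma)^2$. We use two kinds of component.

- *Rising.* Take $\sigma=(1,e^{-\delta},\dots,e^{-\delta})$, with equal logits on actions $2,\dots,K$. Equivariance preserves this equality. Applying $v^\top Mv>0$ to $v=e_1-\mathbf 1/K$ shows that $\vartheta_1-\vartheta_2$ has positive speed. So $g$ increases from $-\delta$ to $0$, and the initial condition translates this step to any position.
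- *Falling.* Take $\sigma=\frac12\mathbf 1+\alpha v$, where $v^\top FMv=-c<0$ at the initial policy. As $\alpha\to0$, we have $g'=-4\alpha^2(c+o(1))$ uniformly on bounded intervals.

Let $h$ be continuous on a compact interval. We claim that for every tolerance and all large $\Lambda$, there are components for which $\sum_kg_k(\Lambda x)$ approximates $h(x)$ plus a constant.

We may assume that $h$ is $C^1$. Choose $L>\max|h'|$, and approximate the increasing function $h(x)+Lx$ by a staircase with small steps $\delta$ at distinct points. For large $\Lambda$, rising components reproduce the staircase within $2\delta$. Then $\lfloor L/(4\alpha^2c\Lambda)\rfloor$ falling components contribute $-Lx$ plus a constant, with error tending to zero as $\alpha\to0$. This proves the claim.

**One node.** Arrange the components as states $1,\dots,n$ in series, with a falling one first. At state $k$, action $a$ succeeds with probability $\sigma_k(a)$, and the reward is zero. After a failure, the process passes through delay states, so that every trial lasts $n$ steps. A trial succeeds with probability $\Pi=\prod_k(\pi_k\cdot\sigma_k)$.

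An entry state $E$ moves to a state $O_0$ with probability $a'$, and otherwise starts a trial. A successful trial ends at a state $O_1$, and a failed one returns to $E$. All states other than the components have identical actions, so their logits do not move.

Given $a\in(0,1)$, define $a'$ by $(1-a')\gamma^{n+1}=1-a$.

- $O_1$ pays $r_{i1}$ and moves to the entry states according to $T_{i1}/\gamma$.
- $O_0$ pays $ar_{i0}/(\gamma a')$ and moves according to $aT_{i0}/(\gamma^2a')$.

All remaining probability goes to an absorbing state of value zero. These are valid probabilities when $\gamma$ is close to one, since then $a'$ is close to $a$ and $\beta<1$. The value of $E$ satisfies
$$V_E=aQ_{i0}+(1-a)\big(\Pi Q_{i1}+(1-\Pi)V_E\big).$$
So the construction acts exactly as a node with
$$\operatorname{logit}p_i=\log\Pi+\log\frac{1-a}a.$$
The choice of $a$ removes the additive constant in the claim above.

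Put the initial distribution on the entry states, in proportion to the $\rho_i$. Under every policy, each trial can both succeed and fail. This gives Assumption 1.

**Dynamics.** The objective depends on the components of node $i$ only through $\Pi$. By the policy gradient theorem, up to a multiple of $\mathbf 1$,
$$d_\rho^\pi(k)\,Q^\pi(k,\cdot)=\omega\,\frac{\sigma_k}{\pi_k\cdot\sigma_k},\qquad \omega=c_0\,p_i(1-p_i)\,d_i\Delta_i,$$
where $c_0=(1-\gamma)/\sum_j\rho_j$. The factor $\omega$ is the same for all $k$. Hence $\theta_k=\vartheta_k(y)$ solves (3) whenever $\dot y=\omega$.

Finally, put $x(z)=\int_0^zP_i(1-P_i)$, and apply the claim to the function defined by $h(x(z))=\operatorname{logit}P_i(z)$ for $|z|\le Z+1$. Use one $\Lambda$ for all nodes. Let $\hat P(x)$ be the resulting value of $p_i$ at $y=\Lambda x$.

In the coordinate $z=\int_0^x dx'/(\hat P(1-\hat P))$, the dynamics is $\dot z=(c_0/\Lambda)d_i\Delta_i$. Let $\tilde P_i$ be $\hat P$ written in this coordinate. It converges uniformly to $P_i$ on $[-Z,Z]$ as the tolerance tends to zero. ∎

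A *tree* is a binary tree of nodes, with inflow only at the root. Each option either moves to a child, with probability one and no reward, or is a *leaf* whose value is an externally supplied signal.

**Lemma 2 (amplification).** *Let $d>0$ and $V$ be continuous periodic functions, and let $\varepsilon_0>0$. There is a finite tree with smooth links and continuous periodic leaf signals of oscillation at most $\varepsilon_0$, such that under the inflow $d$ the system (8) has a periodic solution with root value $V$.*

*Proof.* Suppose a node has inflow $d'$ and is to have value $V'$. Choose any link and any periodic $C^1$ path $z$, and put $p=P(z)$ and $\Delta=\dot z/d'$. Then (8) holds provided that:

- option 1, which receives the flow $d'p$, has value $V'+(1-p)\Delta$;
- option 0, which receives the flow $d'(1-p)$, has value $V'-p\Delta$.

So we can build the tree from the top down. By iteration, it suffices to find a tree whose leaves have oscillation at most $0.95\operatorname{osc}V$. Normalize the range of $V$ to $[-1,1]$.

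Let $(c_0,c_1,c_2,c_3)=(\frac34,\frac12,\frac14,\frac18)$, and fix the following periodic functions.

- For $j=1,2,3$, a smooth $\psi_j$ equal to $0$ near $\{|V|\le c_j\}$ and to $\pm3$ near $\{\pm V\ge c_{j-1}\}$.
- A continuous probability density $b$ supported in $\{|V|\le c_3\}$.
- Continuous cutoffs $\chi_\pm\in[0,1]$, equal to $1$ on $\{\pm V\ge\frac78\}$ and to $0$ on $\{\pm V\le\frac34\}$.

Use a smooth link equal to $\kappa$ for $z\le-2\varepsilon$, to $\frac12$ for $|z|\le\varepsilon$, and to $1-\kappa$ for $z\ge2\varepsilon$. A node at depth $j$, with inflow $d'$ and a cutoff $\chi$ specified below, follows the path

$$z(t)=\varepsilon\psi_j(t)+\int_0^t\big(\tfrac14d'\chi-\mu b\big),\qquad \mu=\tfrac14\int_0^{2\pi}d'\chi.$$

Suppose $\mu\le\varepsilon$ at every node. Then $p=\frac12$ on $\{|V|\le c_j\}$, $p=1-\kappa$ on $\{V\ge\frac34\}$, and $p=\kappa$ on $\{V\le-\frac34\}$. In particular, $d'=2^{1-j}d$ on $\{|V|\le c_{j-1}\}$, a set containing the supports of $\dot\psi_j$ and $b$. Hence $\Delta=\frac14\chi+O(\varepsilon)$, uniformly in $\kappa$.

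The tree has five nodes.

- The root, at depth 1, has $\chi=0$.
- Its option-1 child has $\chi=\chi_-$. Option 1 of this child is a leaf, and option 0 leads to a node of depth 3.
- Its option-0 child has $\chi=\chi_+$. Option 0 of this child is a leaf, and option 1 leads to a node of depth 3.
- Both nodes of depth 3 have $\chi=\chi_-+\chi_+$ and two leaves.

At each node, $d'\le\kappa d$ on the support of $\chi$. So $\mu\le\varepsilon$ holds, from the top down, once $\kappa$ is small enough.

Every node has value $V+O(\varepsilon+\kappa)$. Up to the same error, the option-1 leaves equal $V+\frac14\chi_-\in[-\frac78,1]$, and the option-0 leaves equal $V-\frac14\chi_+\in[-1,\frac78]$. Taking $\varepsilon$ small and then $\kappa$ small finishes the proof. ∎

### A.5 Construction of the Cycle: Proof of Theorem 2

Let $Y(t)=\operatorname{sign}\sin t$ and $t_j=j\pi/N$. The network consists of $2N$ modules. Module $j$ is meant to repeat the motion of module $0$ with delay $t_j$, and we describe each module in its own time. A module contains one clock, two amplifiers and several banks. The small parameter $\tau$ is chosen later.

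#### The nominal network

**Clocks.** A clock has nodes $R$, $G_+$ and $G_-$, with external inflow $1$ at $R$. Option 1 of $R$ leads to $G_+$, and option 0 leads to $G_-$. Option 0 of $G_\pm$ pays $\pm1$ and terminates. Option 1 of $G_\pm$ is to have the value $S_\pm$ below, where $h(t)=3\cos t+2\cos2t$.

| | $t\in[0,\pi]$ | $t\in[\pi,2\pi]$ |
|---|---|---|
| $S_+$ | $1+3\cos t$ | $-1+h(t)$ |
| $S_-$ | $1-h(t)$ | $-1-3\cos t$ |

Both signals are continuous and periodic, with $S_\pm(0)=\pm4$ and $S_\pm(\pi)=\mp2$.

The link of $R$ equals $\tau^2$ for $z\le-\tau^3$ and $1-\tau^2$ for $z\ge\tau^3$. The links of $G_\pm$ equal $1-\tau$ for $z\le\tau$ and $\tau$ for $z\ge2\tau$.

The intended motion as $\tau\to0$ is as follows. On $(0,\pi)$, node $R$ uses $G_+$, which terminates, while $G_-$ takes option 1. On $(\pi,2\pi)$ the roles of $G_+$ and $G_-$ are exchanged. Then $V_R=Y$ and $\Delta_R=h$, and

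$$z_R=\sin t\,(3+2\cos t),\qquad z_\pm=3\max(\pm\sin t,0). \tag{9}$$

**Banks.** Let $X$ be continuous and periodic, with $\operatorname{osc}X\le\frac14$. A bank for $X$ has $N$ nodes, each with external inflow $\tau^{1/8}$. We describe it in absolute time.

At node $l\in\{0,\dots,N-1\}$, option 1 pays an adjustable reward $r$, and moves with probability $\frac12$ to the node $R$ of module $l$. Option 0 moves with probability $\frac12$ to the node $R$ of module $l+N$. The link is

$$P(\tau^{1/8}x)=\tfrac12+X(t_l+x)-X(t_l-x)\qquad(0\le x\le\pi),$$

extended by $\frac12$ elsewhere.

Nominally $r=0$ and $\Delta=Y(t-t_l)$, so $z/\tau^{1/8}$ is the distance from $t$ to $t_l$ on the circle. The value of the node is then $X(t)-X(2t_l-t)$. The average over $l$ converges uniformly, as $N\to\infty$, to $X$ minus its mean.

Thus an option can be given the approximate value $\alpha X$. It pays $\alpha$ times the mean of $X$, and moves to a uniformly random node of the bank with probability $\alpha$. A small correction $\sum_k\zeta_k\phi_k$ is supplied by banks for fixed multiples of $\pm\phi_k$, with probabilities proportional to the positive and negative parts of $\zeta_k$.

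**Amplifiers.** Apply Lemma 2 with $d\equiv1$, $V=2S_\pm$ and $\varepsilon_0=\frac18$. Give the root of each tree the external inflow $\tau^{1/4}$, and rescale $z$ in its links by the same factor. Supply each leaf signal $X$ from a bank for $2X$, with probability $\frac12$. Option 1 of $G_\pm$ moves to the corresponding root with probability $\frac12$.

**Corrections.** In a tree with fixed probabilities, the linear map from leaf values to $(d_i\Delta_i)_i$ is onto, by the top-down formulas of Lemma 2. So the linearization of (8) along the nominal solution is controllable through the leaves.

We can therefore choose continuous periodic leaf perturbations $\phi_k$, one for each node of the tree, with the following property. Adding $\sum_k\zeta_k\phi_k$ to the leaves, with the initial point unchanged, gives

$$\tau^{-1/4}\big(z(2\pi)-z(0)\big)=\zeta+O(|\zeta|^2). \tag{10}$$

These corrections are supplied by banks.

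Next, let $b_1$ be a continuous bump of integral one supported in $[\frac\pi4,\frac{3\pi}4]$, and let $b_2(t)=b_1(t-\pi)$. Using banks, add $\xi_1b_1+\xi_2b_2$ to option 1 of $G_+$, and $\xi_3b_1+\xi_4b_2$ to option 1 of $G_-$. For small $\zeta$ and $\xi$, all options have mass at most one.

Finally, multiply every transition vector by $\beta<1$, and replace the links by those of Lemma 1.

#### The fixed-point problem

The constants are chosen in this order, each sufficiently small given the earlier ones:
$$\varepsilon_1,\quad\varepsilon_2,\quad\varepsilon_3,\quad\varepsilon_4,\quad 1/N,\quad\tau,\quad\text{then }1-\beta\text{ and the error in Lemma 1}.$$
Constants in $O(\cdot)$ do not depend on these choices, and constants in $O_N(\cdot)$ may depend on $N$. The symbol $o(1)$ denotes a quantity made arbitrarily small by the choices from $\tau$ onwards.

The unknowns are the parameters $\xi,\zeta,r$ and continuous functions $p_i\in[0,1]$. Each $p_i$ is defined on one closed period, starting at $t_l$ for a bank node and at the module's time zero otherwise. Let $\mathcal K$ be the closed, bounded, convex set on which the following hold in every module.

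1. $|\xi|\le\varepsilon_1$.
2. $p_R\ge1-2\tau^2$ on $[\tau^2,\pi-\tau^2]$, and $p_R\le2\tau^2$ on $[\pi+\tau^2,2\pi-\tau^2]$.
3. $p_+\le2\tau$ on $[\sqrt\tau,\pi-\sqrt\tau]$, and $p_+\ge1-2\tau$ on $[\pi,2\pi]$. The same holds for $p_-$ with the two half-periods exchanged.
4. The amplifier probabilities are within $\varepsilon_2$ of nominal, and $|\zeta|\le\varepsilon_3$.
5. The bank probabilities are within $\varepsilon_4$ of nominal, and $|r|\le\varepsilon_4$.

For a point of $\mathcal K$, compute the true values and flows of the network at each time.

**Values.** Every path that continues for a bounded number of steps meets a bank node, where it terminates with probability at least $\frac12$. So all values are $O(1)$ and all flows are $O(N)$.

Call the $\sqrt\tau$-neighborhoods of a clock's times $0$ and $\pi$ its *windows*. Outside them, conditions 2 and 3 give $V_R=Y+o(1)$. At any time, at most one node of a given bank reads clocks that are in a window. Hence each bank delivers its signal with uniform error $O(\varepsilon_4)$, once $N$ is large.

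It follows that all leaves are within $O(\varepsilon_4)$ of their corrected nominal signals. By condition 4, option 1 of $G_\pm$ equals $S_\pm$ plus its $\xi$-correction, with uniform error $O(\varepsilon_2)$.

**Flows.** The flow that a clock passes to amplifiers and banks is at most $d_R\big(p_Rp_++(1-p_R)p_-\big)$. Its $L^1$ norm is $O_N(\sqrt\tau)$. Since $\sqrt\tau\ll\tau^{1/4}\ll\tau^{1/8}\ll1$, the following all equal $1+o(1)$ in $L^1$:

- the flow into an amplifier root, divided by $\tau^{1/4}$;
- the flow into a bank node, divided by $\tau^{1/8}$;
- the flow $d_R$, which also satisfies $d_R\ge1$.

We now define new paths $z_i$ and new parameters from these values and flows. The new probabilities are $\tilde P_i(z_i)$. All paths below are bounded independently of the links, which fixes the constant $Z$ in Lemma 1.

**Bank nodes.** Set
$$r'=r-\frac{\int d\,\Delta}{\int d},\qquad z(t)=\int_{t_l}^td\,(\Delta-r+r').$$
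The function $\Delta-r$ is bounded and equals $Y(t-t_l)+o(1)$ outside the windows. So $r'=o(1)$, and $z/\tau^{1/8}$ is uniformly within $o(1)$ of nominal. Condition 5 is preserved.

**Amplifiers.** Solve the tree's equation (8) over one period from its nominal initial point, treating the computed root inflow and leaf values as given inputs. Set
$$\zeta'=\zeta-\tau^{-1/4}\big(z(2\pi)-z(0)\big).$$
By Grönwall's inequality for the nominal smooth links and by (10), the new probabilities are within $O(\varepsilon_3)$ of nominal, and $\zeta'=O(\varepsilon_3^2+\varepsilon_4)+o(1)$. Condition 4 is preserved.

**Clocks.** Define

$$I_1=\int_0^{2\pi}d_+\Delta_+,\quad I_2=\int_\pi^{2\pi}d_R\Delta_R,\quad I_3=-\int_0^\pi d_R\Delta_R,\quad I_4=\int_0^{2\pi}d_-\Delta_-.$$

The estimates above give $I=\xi+O(\varepsilon_2)+o(1)$. Hence $\xi'=\xi-I$ satisfies condition 1. Set

$$z_R=\int_0^t(d_R\Delta_R+I_3b_1-I_2b_2),\qquad z_+=\int_0^t(d_+\Delta_+-I_1b_1),\qquad z_-=\int_\pi^t(d_-\Delta_--I_4b_2).$$

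These paths are periodic, satisfy $z_R(0)=z_R(\pi)=0$, and are uniformly within $O(\varepsilon_1)$ of (9). It remains to check their signs near $0$ and $\pi$.

At every time, condition 3 puts one of $G_\pm$ almost entirely on option 1. The value of the other lies between the values of its two options. Since $S_\pm(0)=\pm4$ and $S_\pm(\pi)=\mp2$, we get $\Delta_R\ge\frac12$ on a fixed neighborhood of $0$, and $\Delta_R\le-\frac12$ on a fixed neighborhood of $\pi$. As $d_R\ge1$, there is an absolute constant $c>0$ such that
$$z_R(t)\,Y(t)\ge c\operatorname{dist}(t,\pi\mathbb Z).$$
This preserves condition 2.

On $[\pi,2\pi]$, condition 2 gives $\int d_+=O_N(\tau^2)$. So $|z_+|=O_N(\tau^2)\le\tau$ there. On $[0,\pi]$, we have $\Delta_+\ge1$ near $0$ and $\Delta_+\le-1$ near $\pi$, while $d_+\ge\frac12$ on $[\tau^2,\pi-\tau^2]$. Therefore
$$z_+(t)\ge c\min(t,\pi-t)-O_N(\tau^2)\qquad(0\le t\le\pi).$$
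This exceeds $2\tau$ on $[\sqrt\tau,\pi-\sqrt\tau]$. The same argument applies to $z_-$, so condition 3 is preserved.

#### Closing the loop

We have defined a continuous map from $\mathcal K$ to itself. Its image is relatively compact, because the new paths are uniformly bounded and uniformly Lipschitz. By Schauder's theorem it has a fixed point.

At the fixed point, $r'=r$, $I=0$ and every amplifier path closes. All paths are therefore periodic and solve (8), with the true values and flows of one fixed network. Lemma 1 gives a periodic solution of (3) on an MDP satisfying Assumption 1. It is nonconstant, since the value of a clock comes close to both $1$ and $-1$.

No policy on this orbit is optimal. Indeed, a softmax policy with $J=J^\star$ gives positive probability to every action at every state. All its advantages would vanish, making it an equilibrium of (3). By compactness of the orbit, $J^\star-J$ is bounded away from zero. ∎
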